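\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Pay per Seat: Short Proofs of Committee Stability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters rank $m$ alternatives and $k<m$ of them are to be elected, a committee is unstable to the extent that many voters prefer one outsider to all of its members. Zilberstein, Martins, and Berker proved that some committee holds every outsider to at most a $\min_{0\le t\le k}\frac{m-t}{(t+1)(k-t+1)}$ fraction of the electorate. They deduced that a fraction below $2/(k+1)$ is attainable when $k+1\ge 8m/9$, and used mixed-integer programming to reach the same conclusion when $m\le 8$.

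We give simpler proofs of these three statements. The upper bound follows from one extremal choice: charge a fixed price per seat, add the supports of the outsiders, and take a cheapest set. The regime $k+1\ge 8m/9$ follows from the same inequality, with no rounding of parameters. For $m\le 8$, a page of counting replaces the solver. A variant of the cost also widens the linear regime to $k+1\ge 2m/e$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many collective decisions, from filling a council to shortlisting applicants, turn individual rankings into a small set of winners. Condorcet's paradox shows that, with a single winner, every outcome may leave a majority united behind someone else. Electing a \emph{committee} makes such opposition harder to assemble, since a voter backs an outsider only if she prefers it to every member.

How much opposition is unavoidable? Let $\alpha^*(m,k)$ be the fraction of voters backing the strongest outsider against the best committee of size $k$, in the worst election with $m$ alternatives. As $m$ grows, elections with cyclic preferences force this fraction arbitrarily close to $2/(k+1)$ or beyond~\citep{Charikar25}, which makes $2/(k+1)$ a natural benchmark. The main theorem of \citet[Theorem~3]{Zilberstein26} is that, for all $1\le k<m$,
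\[
\alpha^*(m,k)\le \min_{t\in\{0,\dots,k\}}\frac{m-t}{(t+1)(k-t+1)}.
\]
Their proof, the only earlier one we know of, is already elementary. It builds a committee in two stages for each $t$. A double count and an averaging step first locate a good set of $t$ alternatives. The outsiders whose support against this set exceeds a threshold are then counted by a Markov-type argument and added to it. A separate optimization over the integer $t$ shows that the benchmark is met when $k+1\ge 8m/9$.

\paragraph{Our contributions}
We prove this theorem at full strength without constructing a committee in stages (Theorem~\ref{thm:main}). We attach a cost to every set of alternatives and observe that some cheapest set has more than $k$ members. This gives one inequality, which involves no parameter $t$ and holds for every set. Its average over sets of size $t$ is the theorem. Its average over sets drawn by independent coin flips is the linear regime (Corollary~\ref{cor:linear}). We keep one ingredient of the original proof, namely that each of $t+1$ random alternatives is equally likely to be a voter's favorite among them. The choice of a good initial set, the count of its strong challengers, and the integer optimization are no longer needed.

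With a harmonic cost, the same argument gives a sharper bound (Theorem~\ref{thm:harmonic}) and lowers the constant $8/9$ to $2/e\approx0.736$ (Corollary~\ref{cor:harmonic}). The other proofs do not depend on this refinement.

Finally, \citet{Zilberstein26} established $\alpha^*(m,k)<2/(k+1)$ for $1\le k<m\le8$ by computer, with several solver runs reaching a time limit of 81,400 seconds. We prove this inequality by hand (Theorem~\ref{thm:eight}). We do not rederive the exact values in their tables or their results on elections with clones.

\section{Related work}\label{sec:related}

\paragraph{Stable committees}
\citet{Elkind15} studied committees that hold every outsider below half of the electorate, called \emph{Condorcet winning sets}, and connected them to dominating sets in tournaments. Six members always suffice~\citep{Charikar25}, and indeed five do~\citep{Song26}. For large $k$, bounds of order $1/k$ that are independent of $m$ go back to \citet{Jiang20}; \citet{Charikar26} sketch how to reach roughly $4.91/k$. These arguments use minimax or fixed-point theorems, and their bounds do not imply Theorem~\ref{thm:main} when $k$ is close to $m$. \citet{Karabekyan26} study committees of four in small electorates. They also survey recent computer certificates for bounded numbers of alternatives, and report a construction in which every triple is opposed by a strict majority. According to that report, the benchmark $2/(k+1)$ cannot be met for all $m$ and $k$.

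\paragraph{Costs and averaging}
Our cost is the Borda dissatisfaction of \citet{Chamberlin83} plus an opening cost for each member, as in uncapacitated facility location. The expected dissatisfaction with a random committee is a standard benchmark; see \citet{Munagala21}, who also show that minimizing dissatisfaction at a \emph{fixed} size need not give an approximately stable committee. The proof of \citet{Zilberstein26}, which is the closest to ours, is an instance of the alteration method~\citep{Alon16}. Ours replaces the alteration by an extremal choice. The harmonic cost borrows its weights, and the device of summing marginal changes, from the analysis of Proportional Approval Voting~\citep{Aziz17}.

\section{Preliminaries}\label{sec:prelim}

Let $C$ be a set of $m$ alternatives and let $1\le k<m$. A \emph{profile} $\vx$ is a probability distribution over strict rankings of $C$, which covers electorates of every size. For $W\subseteq C$ and an outsider $a\notin W$, write $a\succ_s W$ if the ranking $s$ places $a$ above all of $W$. The \emph{support} of $a$ against $W$ is
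\[
P(a,W)=\Pr_{s\sim\vx}[a\succ_s W],
\]
with $P(a,\varnothing)=1$. Enlarging $W$ never increases the support of a remaining outsider.

\begin{definition}[Instability]
The instability of a profile at committee size $k$, and its worst case, are
\[
\alpha(\vx)=\min_{|W|=k}\ \max_{a\notin W}P(a,W)
\qquad\text{and}\qquad
\alpha^*(m,k)=\max_{\vx}\alpha(\vx).
\]
\end{definition}

The program \texttt{MILP} of \citet{Zilberstein26} chooses a profile and one challenger per committee so as to maximize the smallest support of a chosen challenger. Its optimal value is thus $\alpha^*(m,k)$.

Extending a set to size $k$ and taking the strongest challenger of the extension shows that
\begin{equation}\label{eq:challenger}
\text{every $W$ with $|W|\le k$ has an outsider $a$ with $P(a,W)\ge\alpha(\vx)$.}
\end{equation}

\section{Stability from a cheapest set}\label{sec:bounds}

In this section, we let the size of the committee vary and put a price on each seat. The price is the instability itself, so electing a strong challenger pays for its own seat.

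\subsection{The upper bound}

\begin{theorem}[{\citealp[Theorem~3]{Zilberstein26}}]\label{thm:main}
For all $1\le k<m$ and every integer $0\le t\le k$,
\[
\alpha^*(m,k)\le\frac{m-t}{(t+1)(k-t+1)}.
\]
\end{theorem}

\begin{proof}
Fix a profile, put $\alpha=\alpha(\vx)$, and let $W$ be a largest subset of $C$ minimizing
\[
\cost(W)=\alpha|W|+\sum_{a\notin W}P(a,W).
\]
Then $|W|\ge k+1$. Otherwise, electing the outsider from~\eqref{eq:challenger} would add $\alpha$ to the cost, remove a term of at least $\alpha$, and increase no other term, giving a larger minimizer. Hence
\begin{equation}\label{eq:key}
\alpha(k+1)\le\cost(R)\qquad\text{for every }R\subseteq C.
\end{equation}
Now take a uniformly random set $R$ of size $t$. By symmetry, any ranking places a uniformly random outsider above $R$ with probability $\frac1{t+1}$. So~\eqref{eq:key} averages to $\alpha(k+1)\le\alpha t+\frac{m-t}{t+1}$, which is the claim.
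\end{proof}

Since~\eqref{eq:key} holds for sets of every size, we can obtain the linear regime without choosing an integer $t$.

\begin{corollary}[{\citealp[Corollary~2]{Zilberstein26}}]\label{cor:linear}
Let $1\le k<m$ and $c>1$. If $k+1\ge\frac{4c}{(c+1)^2}m$, then $\alpha^*(m,k)<\frac{c}{k+1}$.
\end{corollary}

\begin{proof}
Put each alternative in $R$ independently with probability $p=\frac2{c+1}$. A voter's $i$th choice is an outsider that she prefers to $R$ exactly when $R$ misses her top $i$ choices. So~\eqref{eq:key} averages to
\[
\alpha(k+1)\le\alpha pm+\sum_{i=1}^m(1-p)^i<\alpha(k+1)\frac{c+1}{2c}+\frac{c-1}{2},
\]
which rearranges to $\alpha(k+1)<c$.
\end{proof}

The case $c=2$ gives $\alpha^*(m,k)<2/(k+1)$ whenever $k+1\ge8m/9$.

\subsection{A harmonic refinement}

The cost above charges one unit for each outsider that a voter prefers to the committee. It is enough to charge $H_X=1+\frac12+\dots+\frac1X$ for $X$ such outsiders (with $H_0=0$), and to count only those with support at least $\alpha$. This yields the following two statements, whose proofs are in Appendix~\ref{sec:omitted}.

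\begin{theorem}\label{thm:harmonic}
For all $1\le k<m$ and every integer $0\le t\le k$,
\[
\alpha^*(m,k)\le\frac{H_m-H_t}{k-t+1}.
\]
\end{theorem}

The numerator is a sum of $m-t$ terms, each at most $\frac1{t+1}$, so this bound is never weaker than Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:harmonic}
Let $1\le k<m$ and $c>1$. If $k+1\ge ce^{1-c}m$, then $\alpha^*(m,k)<\frac c{k+1}$. In particular, $\alpha^*(m,k)<\frac2{k+1}$ whenever $k+1\ge2m/e$.
\end{corollary}

\section{Bounds for small elections without computation}\label{sec:small}

We now turn to elections with at most eight alternatives. We reduce to committees of size two and then count arcs in the majority relation. Write $f_1(a)$ and $f_2(a)$ for the fractions of voters who rank $a$ first and second, respectively.

The reduction combines two familiar ideas: electing voters' top choices~\citep{Elkind15} and recursing on the voters who remain unsatisfied~\citep{Jiang20}.

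\begin{lemma}\label{lem:plurality}
For $m\ge2$, we have $\alpha^*(m,1)\le\frac{m-1}m$. For $2\le k<m$, we have $\alpha^*(m,k)\le\frac{m-1}m\,\alpha^*(m-1,k-1)$.
\end{lemma}

\begin{proof}
Elect an alternative $a$ with $f_1(a)\ge1/m$. The voters who rank it first now support no outsider, which settles the cases $k=1$ and $f_1(a)=1$. Otherwise, fill the other $k-1$ seats with a best committee for the remaining voters over $C\setminus\{a\}$. Every outsider then has support at most $(1-f_1(a))\,\alpha^*(m-1,k-1)$.
\end{proof}

The next proof starts from the classical observation that a tournament in which every pair is dominated needs seven vertices~\citep{Erdos63}.

\begin{lemma}\label{lem:pairs}
We have $\alpha^*(m,2)\le\frac12$ for $3\le m\le6$. Moreover, $\alpha^*(7,2)\le\frac{11}{21}$ and $\alpha^*(8,2)<\frac23$.
\end{lemma}

\begin{proof}
Let $k=2$ and consider a profile with $\alpha=\alpha(\vx)>\frac12$. Let $N(a)$ be the set of alternatives that a strict majority prefers to $a$. This set is nonempty by~\eqref{eq:challenger}, and $\sum_a|N(a)|\le\binom m2$.

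Fix $a$. For each $b\in N(a)$, choose an outsider $g(b)$ with support at least $\alpha$ against $\{a,b\}$. Then $g(b)\in N(a)\cap N(b)$. Thus $g$ maps $N(a)$ to itself and has no cycle of length one or two, so $|N(a)|\ge3$. This gives $3m\le\binom m2$, that is, $m\ge7$, and proves the first claim.

If $|N(a)|=3$, then $g$ is a $3$-cycle. Consider the three events $g(b)\succ_s\{a,b\}$ for $b\in N(a)$. No ranking satisfies all three, since rankings are acyclic. Each event places a different alternative above $a$, so a ranking satisfies none if $a$ is first and at most one if $a$ is second. Therefore
\begin{equation}\label{eq:triangle}
3\alpha\le2-2f_1(a)-f_2(a)\qquad\text{whenever }|N(a)|=3.
\end{equation}

For $m=7$, every $N(a)$ has size three because $\binom72=7\cdot3$. Summing~\eqref{eq:triangle} over $a$ gives $21\alpha\le14-2-1=11$.

For $m=8$, suppose that $\alpha\ge\frac23$. By~\eqref{eq:triangle}, every $a$ with $f_1(a)>0$ has $|N(a)|\ge4$. Since $\binom82=8\cdot3+4$, there are at most four such alternatives. Some pair therefore contains the first choices of at least half of the voters, contradicting $\alpha>\frac12$.
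\end{proof}

The bound $11/21\approx0.524$ agrees with the optimal value that \citet[Table~2]{Zilberstein26} computed for $m=7$ and $k=2$.

\begin{theorem}[{\citealp[Section~5]{Zilberstein26}}]\label{thm:eight}
If $1\le k<m\le8$, then $\alpha^*(m,k)<\frac2{k+1}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:plurality} covers $k=1$. For $k\ge2$, put $\ell=m-k+2$ and apply that lemma $k-2$ times to get
\[
\alpha^*(m,k)\le\frac{\ell}{m}\,\alpha^*(\ell,2).
\]
If $\ell\le6$, then Lemma~\ref{lem:pairs} bounds the right side by $\frac{\ell}{2m}$. This is less than $\frac2{k+1}$, since $\ell(k+1)\le(m+3)^2/4<4m$ for $1<m<9$. The remaining values of $(m,k)$ are $(7,2)$ and $(8,2)$, which Lemma~\ref{lem:pairs} covers directly, and $(8,3)$, where the bound is $\frac78\cdot\frac{11}{21}=\frac{11}{24}<\frac12$.
\end{proof}

\section{Conclusions}

Pricing seats at the instability of the election reduces the upper bound of \citet{Zilberstein26} and its linear regime to two averages of one inequality. Their guarantee for at most eight alternatives follows from counting first choices and majority arcs.

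Our comparison sets treat all alternatives alike, although~\eqref{eq:key} may be averaged over any distribution. It would be interesting to know whether distributions adapted to the profile, or other costs, extend the guarantee $2/(k+1)$ to ratios $k/m$ substantially below $2/e$ for large $m$.

\appendix
\section{Proofs deferred from Section~\ref{sec:bounds}}\label{sec:omitted}

\subsection{Proof of Theorem~\ref{thm:harmonic}}

\begin{proof}
We use the identity
\begin{equation}\label{eq:harmonic}
\sum_{i=1}^X(H_X-H_{i-1})=X,
\end{equation}
which holds because each term $1/j$ with $j\le X$ occurs $j$ times on the left.

Fix a profile and put $\alpha=\alpha(\vx)$. Let $B(W)=\{a\notin W\mid P(a,W)\ge\alpha\}$, a set that can only shrink as $W$ grows. Let $X_s(W)$ be the number of $a\in B(W)$ with $a\succ_s W$. Take a largest set $W$ minimizing
\[
\cost_H(W)=\alpha|W|+\E_{s\sim\vx}\bigl[H_{X_s(W)}\bigr].
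\]
Suppose that $|W|\le k$, so that $B(W)$ is nonempty by~\eqref{eq:challenger}. Electing $a\in B(W)$ never increases $X_s$. If $a$ is the $i$th highest member of $B(W)$ in $s$, then electing it leaves $X_s\le i-1$. By~\eqref{eq:harmonic},
\[
\sum_{a\in B(W)}\E_s\bigl[H_{X_s(W)}-H_{X_s(W\cup\{a\})}\bigr]
\ge\E_s[X_s(W)]=\sum_{a\in B(W)}P(a,W)\ge\alpha|B(W)|.
\]
So some $a\in B(W)$ can be elected without raising the cost, contradicting the choice of $W$. Hence $|W|\ge k+1$, and $\alpha(k+1)\le\cost_H(R)$ for every $R\subseteq C$.

To average this inequality, order $C$ uniformly at random and let $R_j$ consist of the first $j$ alternatives. Fix a ranking $s$ and let $Y_j$ count all outsiders $a$ with $a\succ_s R_j$. Then $Y_0=m$ and $X_s(R_j)\le Y_j$. As in the proof of Theorem~\ref{thm:main}, we have $\E[Y_j]=\frac{m-j}{j+1}$.

For $j<m$, the next alternative is uniform among the $m-j$ outsiders of $R_j$. If it is the $i$th choice of $s$ with $i\le Y_j$, then $Y_{j+1}=i-1$. Otherwise, $Y_{j+1}=Y_j$. Using~\eqref{eq:harmonic} again,
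\[
\E\bigl[H_{Y_j}-H_{Y_{j+1}}\bigr]=\frac{\E[Y_j]}{m-j}=\frac1{j+1}.
\]
Summing over $0\le j<t$ gives $\E[H_{Y_t}]=H_m-H_t$ for every $s$. Therefore
\[
\alpha(k+1)\le\E[\cost_H(R_t)]\le\alpha t+H_m-H_t.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:harmonic}}

\begin{proof}
Put $u=(k+1)/c$ and $t=\lfloor u\rfloor$. Since $c>1$, we have $u<m$ and $t\le k$. The hypothesis says that $m/u\le e^{c-1}$. The function $y\mapsto\min\{1,u/y\}$ is nonincreasing, and it is strictly decreasing on $[u,m]$. Hence
\[
t+u(H_m-H_t)=\sum_{j=1}^m\min\Bigl\{1,\frac uj\Bigr\}
<\int_0^m\min\Bigl\{1,\frac uy\Bigr\}\,dy
=u\Bigl(1+\ln\frac mu\Bigr)\le uc=k+1.
\]
Theorem~\ref{thm:harmonic} now gives $\alpha^*(m,k)\le\frac{H_m-H_t}{k-t+1}<\frac1u=\frac c{k+1}$.
\end{proof}

\end{document}
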